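\documentclass[10pt,twocolumn,twoside]{IEEEtran}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{cite}
\usepackage[T1]{fontenc}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{coro}{Corollary}
\newtheorem{defi}{Definition}
\newtheorem{rem}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\bL}{\bar{\mathcal{L}}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ave}{\mathrm{ave}}
\newcommand{\tx}{\tilde{x}}

\begin{document}

\title{Minimax-Optimal Average Consensus for Multi-Agent Systems under Markovian Switching Topologies Balanced Only in the Mean}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we determine how fast a Multi-Agent System (MAS) can reach mean-square average consensus when its directed topology follows a Markov chain and only the mean graph is balanced. The links are noiseless, but agents are not told who hears them.
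First, we design a linear time-varying rank-$1$ controller that needs no network parameter and has mean-square error at most $(\kappa+o(1))/t$, where $\kappa$ is an explicit variance caused by the imbalance.
Next, we prove that no protocol is asymptotically better in the worst case, even with unique labels, randomization and unlimited messages. Consider networks of all sizes with average degree at most $d$, mean algebraic connectivity at least $\lambda<d$, switching spectral gap at least $\gamma$, initial variance at most $1$, and sufficiently large fixed bounds on the maximum degree and the mixing time. Their minimax error is $(4+o(1))d/(\gamma\lambda t)$.
Lastly, we study deterministic anonymous protocols on networks with rational weights. There $\kappa$ is the exact local minimax constant, and a protocol that converges on all connected mean-balanced networks cannot converge exponentially on any instance with $\kappa>0$, although every subexponential rate is attainable.
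\end{abstract}

\section{Introduction}

Average consensus asks the agents of a multi-agent system (MAS) to agree on the mean of their initial values through local communication. On a balanced directed graph the usual consensus protocol conserves this mean, so agreement automatically produces the right value \cite{OM04}. The same mechanism works under Markovian switching if every switched graph is balanced \cite{MBS13,YLX13}, and the mean-square error then decays exponentially.

Nguyen \cite{Ng16} designed rank-$1$ controllers for heterogeneous nonlinear agents and proposed to assume only that the \emph{union} of the switched graphs is balanced. Theorem 4 of \cite{Ng16} asserts agreement. Its proof concludes more, namely that the mean-square deviation of the exchanged variables from their \emph{initial average} decays exponentially. That argument treats the state as independent of the current graph and the average as conserved, and the stronger conclusion fails already for two agents (Remark \ref{rem-two}). It nevertheless raises a natural question. Can some other controller turn balance on average into fast average consensus?

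For independent switching in discrete time, updates that preserve the average in expectation have been studied extensively, e.g., \cite{FZ08,AYSS09}. They converge to a random value, whose deviation from the average was bounded in \cite{FH13}. The work closest to ours is that of Morral, Bianchi and Fort \cite{MBF14}. They proved a central limit theorem for a diffusion algorithm with decreasing steps on a fixed network, and found an additional variance when the matrices are doubly stochastic only in expectation. For averaging, this gives squared errors of order $1/t$. These results concern particular algorithms and do not say whether the additional variance can be avoided. It can be avoided by push-sum \cite{KDG03} (see \cite{GK26} for recent Markovian rate bounds), but push-sum requires senders to know their out-degrees.

On the other hand, graph fibrations \cite{BV02} show that deterministic anonymous agents without out-degree information cannot compute averages on general directed graphs \cite{HT15}. Labels or randomization remove that obstruction on a given network \cite{CL18}. Lower bounds on the number of rounds, linear in the number of agents, are known for anonymous dynamic networks \cite{DV22}. To our knowledge, no lower bound valid for all protocols has been matched to the additional variance above.

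This article gives such a bound and shows that it is exact. Its contributions are as follows.
First, a \emph{rank-$1$ linear} controller has error at most $(\kappa+o(1))/t$ under \emph{Markovian} switching with a connected balanced mean graph, and the remainder is \emph{independent of the numbers of agents and graphs} (Theorem \ref{thm-upper}).
Second, this controller is asymptotically minimax among \emph{all protocols}, including the constant, over networks of all sizes with given degree, connectivity and mixing bounds (Theorem \ref{thm-minimax}). It is also locally minimax at each network with rational weights, among anonymous protocols in general and among all protocols if the switched graphs are acyclic (Theorem \ref{thm-local}).
Third, on a \emph{fixed} instance with rational weights and $\kappa>0$, anonymous protocols that always converge can achieve every subexponential rate but no exponential one (Theorem \ref{thm-noexp} and Proposition \ref{prop-subexp}). Consequently, no finite-order linear time-invariant anonymous controller solves the problem.

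The main idea is that a small change in the switching rates can be offset exactly by a change in the number of agents of each kind. The mean graph stays balanced and the average moves, but the agents cannot see the populations. They must therefore estimate the switching rates, which takes time. We borrow fibrations from \cite{BV02,HT15}, the use of locally tree-like lifts against labeled agents from distributed computing (e.g., \cite{GHS13}), and the least favorable perturbation of a Markov chain from efficiency theory (cf. \cite{GW95}).

\section{Preliminaries}

\subsection{Notations and Symbols}

The all-ones vector is $\one$. For $u,u'\in\mathbb{R}^N$ we use the normalized quantities $\ave(u)=\one^Tu/N$, $\langle u,u'\rangle=u^Tu'/N$ and $\|u\|^2=\langle u,u\rangle$, and we put $\Pi u=u-\ave(u)\one$. Matrices carry the induced norm. For a random vector or scalar $X$, let $\|X\|_{\E}=(\E\|X\|^2)^{1/2}$.

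\subsection{Graph Theory and Switching Topologies}

A \emph{network} consists of loopless weighted directed graphs $\cG_1,\ldots,\cG_\ell$ on $N\ge2$ agents, called \emph{modes}, and an irreducible generator $\cQ=[q_{kl}]$ on $\{1,\ldots,\ell\}$, $\ell\ge2$. The switching signal $\sigma(t)$ is the corresponding Markov chain, started from its stationary distribution $\pi$. We write $\PP_{\cQ}$ for its law on the time interval under consideration.

The weight $a^k_{ij}$ is positive if agent $i$ hears agent $j$ in mode $k$, and zero otherwise. The in-degree and out-degree of $i$ are $\sum_ja^k_{ij}$ and $\sum_ja^k_{ji}$. The Laplacian is given by $(\cL_ku)_i=\sum_ja^k_{ij}(u_i-u_j)$, and $\cG_k$ is balanced if $\one^T\cL_k=0$. We employ the following assumption.
\begin{itemize}
\item[{\bf A1:}] The mean graph, whose Laplacian is $\bL=\sum_k\pi_k\cL_k$, is balanced and has a spanning tree.
\end{itemize}
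The mean graph is then strongly connected. If $\pi$ is uniform, as in the example of \cite{Ng16}, A1 is the balanced-union assumption of that paper. Proposition \ref{prop-union} shows why the weights $\pi_k$ are needed in general.

Five parameters describe a network:
\begin{itemize}
\item $\lambda$ is the second smallest eigenvalue of $(\bL+\bL^T)/2$;
\item $\gamma$ is the largest number such that $-\sum_k\pi_kg_k(\cQ g)_k\ge\gamma\sum_k\pi_kg_k^2$ whenever $\pi^Tg=0$;
\item $d=\max_kN^{-1}\sum_{i,j}a^k_{ij}$ is the largest average degree;
\item $\Delta$ is the largest in-degree or out-degree in any mode, so that $\|\cL_k\|\le2\Delta$;
\item $\tau=\int_0^\infty\varphi(t)dt$ is the mixing time, where $\varphi(t)=\max_k\sum_l|(e^{\cQ t})_{kl}-\pi_l|$.
\end{itemize}

\subsection{Agents and Protocols}

We take as given the linearized agents of \cite[Sec. III-A]{Ng16}. Each has transfer function $1/(sp(s))$ from its cooperative input $v_i$ to its output $y_i$, where $p$ is monic with negative real roots. The variable
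\begin{equation}
z_i=p(d/dt)\,y_i/p(0)
\end{equation}
is a linear function of the local state and satisfies $\dot z_i=v_i/p(0)$. The agents start at rest, with $y_i(0)=z_i(0)=x_i$. A network together with $x$ is an \emph{instance}. Put $\bar x=\ave(x)$ and $\tx=\Pi x$, so that $\|\tx\|^2$ is the initial variance. The error is
\begin{equation}
R(t)=\E\|y(t)-\bar x\one\|^2 ,
\end{equation}
and \emph{mean-square average consensus} means $R(t)\to0$.

Our lower bounds restrict only the flow of information. Write $(j,t')\preceq(i,t)$ if there are agents $j=j_0,\ldots,j_n=i$, $n\ge0$, and times $t'\le s_1\le\cdots\le s_n\le t$ such that $j_b$ hears $j_{b-1}$ at time $s_b$ for every $b$. The \emph{view} of $i$ at time $t$ lists, for every $(j,t')\preceq(i,t)$, the label $j$, the value $x_j$, an independent private random seed of $j$, and the labels and weights of the agents heard by $j$ at time $t'$.

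\begin{defi}
A \emph{protocol} is a rule that gives $y_i(t)$ as a measurable function of $t$, $N$ and the view of $i$ at time $t$.
\end{defi}

Thus memory, computation and messages are unlimited, and relaying is instantaneous. The agents are not given the network, nor told who is listening to them.

Given two time-varying graphs with initial values, a \emph{fibration} is a map $\phi$ from the agents of the first onto those of the second that preserves initial values and, at every time, maps the agents heard by each $v$ bijectively and with the same weights onto those heard by $\phi(v)$.

\begin{defi}
A protocol is \emph{anonymous} if it is deterministic and $y_v(t)=y_{\phi(v)}(t)$ for every fibration $\phi$.
\end{defi}

This property holds whenever all agents run the same well-posed deterministic controller, driven by the multiset of received messages and their weights, without using labels or $N$. Indeed, copying a solution along $\phi$ gives a solution. The cooperative controller of \cite{Ng16} is anonymous.

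\subsection{Average Consensus with a Balanced Union}

\begin{rem}\label{rem-two}
Consider the \emph{two-agent network} with $x=(0,1)^T$ and unit weights, in which agent $1$ hears agent $2$ in mode $1$, agent $2$ hears agent $1$ in mode $2$, and $q_{12}=q_{21}$. Its union is balanced and A1 holds. The controller of \cite{Ng16} yields $\dot z=-\mu\cL_{\sigma(t)}z$ with $\mu>0$. With positive probability, mode $1$ lasts until $z_1,z_2\ge3/4$, and these inequalities then hold forever. Hence that controller does not reach average consensus.
\end{rem}

If $\pi$ is not uniform, a balanced union is insufficient for every anonymous protocol. The argument is in the style of \cite{HT15}.

\begin{prop}\label{prop-union}
There are a three-agent network whose union is an undirected path, and two initial vectors, such that the two errors of any anonymous protocol add up to at least $4/81$ at all times.
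\end{prop}

\begin{IEEEproof}
Agent $1$ hears agent $2$ in mode $1$ and agent $3$ in mode $2$. In mode $3$, agents $2$ and $3$ hear agent $1$. All weights are $1$, $\pi=(1/4,1/4,1/2)^T$, and $q_{kl}=\pi_l$ for $k\ne l$. Take $x=(0,1,1)^T$ or $x=(1,0,0)^T$. In both cases, identifying agents with equal values is a fibration onto the two-agent network with $q_{12}=q_{21}=1/2$. If $Y_1,Y_2$ are the outputs of that network, the sum of the errors is the expectation of
\begin{align*}
&\tfrac13(Y_1-\tfrac23)^2+\tfrac23(Y_1-\tfrac13)^2\\
&\quad+\tfrac23(Y_2-\tfrac23)^2+\tfrac13(Y_2-\tfrac13)^2 .
\end{align*}
Each line is at least $2/81$.
\end{IEEEproof}

From now on A1 is in force. Define $h\in\mathbb{R}^N$ and $f,g\in\mathbb{R}^\ell$ by
\begin{equation}\label{hfg}
\begin{aligned}
\bL h&=\tx,\quad \ave(h)=0,\\
f_k&=\ave(\cL_kh),\\
-\cQ g&=f,\quad \pi^Tg=0.
\end{aligned}
\end{equation}
The last equation is solvable because $\pi^Tf=\ave(\tx)=0$. The \emph{imbalance variance} of the instance is
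\begin{equation}\label{kappa}
\kappa=\sum_{k\ne l}\pi_kq_{kl}(g_l-g_k)^2=2\sum_k\pi_kf_kg_k .
\end{equation}

\begin{lem}\label{lem-kappa}
We have $\|h\|\le\|\tx\|/\lambda$, $|f_k|\le2\Delta\|h\|$, $|g_k|\le2\Delta\tau\|h\|$, and
\begin{equation}\label{kappa-bound}
\kappa\le\frac{4d}{\gamma\lambda}\|\tx\|^2 .
\end{equation}
If all modes are balanced, then $\kappa=0$. Otherwise $\kappa>0$ for all $x$ outside a proper subspace.
\end{lem}

\begin{IEEEproof}
The first three bounds follow from $\lambda\|h\|^2\le\langle h,\bL h\rangle=\langle h,\tx\rangle$, from $\|\cL_k\|\le2\Delta$, and from $g=\int_0^\infty e^{\cQ t}f\,dt$. As in \cite[Thm. 4]{FH13}, the Cauchy--Schwarz inequality gives $f_k^2\le dN^{-1}\sum_{i,j}a^k_{ij}(h_i-h_j)^2$. Since the mean graph is balanced,
\begin{equation*}
\sum_k\pi_kf_k^2\le2d\langle h,\bL h\rangle\le2d\|\tx\|^2/\lambda .
\end{equation*}
Moreover, $\gamma\sum\pi_kg_k^2\le\sum\pi_kf_kg_k$ and Cauchy--Schwarz imply $\sum\pi_kf_kg_k\le\gamma^{-1}\sum\pi_kf_k^2$. This proves (\ref{kappa-bound}). Finally, $\kappa=0$ if and only if $f=0$, which is a linear condition on $x$. As $h$ ranges over $\one^\perp$ and $\cL_k\one=0$, it holds for all $x$ exactly when $\one^T\cL_k=0$ for all $k$.
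\end{IEEEproof}

\section{Rank-$1$ Average Consensus Design under Mean-Balanced Switching Topology}

The controller re-injects the initial values with a decreasing gain, as diffusion algorithms do \cite{MBF14}. It also holds each transmitted value for longer and longer periods, which makes the correlation between the state and the mode negligible. Put $t_0=0$ and, for $n\ge1$,
\begin{equation*}
t_n=n^{8/5},\quad T_n=t_n-t_{n-1},\quad\alpha_n=n^{-1/10}.
\end{equation*}
Let $w^0=x$. During $[t_{n-1},t_n)$, agent $i$ broadcasts the scalar $w_i(t)=w_i^{n-1}$. It applies
\begin{equation}\label{ctrl}
\begin{aligned}
v_i(t)&=p(0)\,(w_i(t)-z_i(t)),\\
\zeta_i^n&=\frac1{T_n}\int_{t_{n-1}}^{t_n}\sum_ja_{ij}^{\sigma(t)}(w_i(t)-w_j(t))\,dt,\\
w_i^n&=\frac{t_{n-1}}{t_n}\left(w_i^{n-1}-\alpha_n\zeta_i^n\right)+\frac{T_n}{t_n}x_i .
\end{aligned}
\end{equation}
This controller is linear and anonymous. It has rank $1$, since each agent uses one scalar relative measurement. It needs a common clock but no network parameter.

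\begin{thm}\label{thm-upper}
Under assumption A1, the controller (\ref{ctrl}) satisfies
\begin{equation}\label{upper}
\sqrt{R(t)}\le\sqrt{\kappa/t}+C\|\tx\|\,t^{-9/16},\quad t\ge1,
\end{equation}
where $C$ depends only on $p$, a positive lower bound on $\lambda$, and upper bounds on $\Delta$ and $\tau$. The same bound holds for $\|w(t)-\bar x\one\|_{\E}$.
\end{thm}

\begin{IEEEproof}
By linearity we may assume $\|\tx\|=1$. The letter $C$ denotes constants with the stated dependence. Let $\cF_n$ be generated by $\sigma$ on $[0,t_n]$, and put
\begin{equation*}
D_n=\frac1{T_n}\int_{t_{n-1}}^{t_n}(\cL_{\sigma(t)}-\bL)\,dt .
\end{equation*}
We have $\|\cL_k-\bL\|\le4\Delta$, and for $t'\ge t$ the conditional mean of $\cL_{\sigma(t')}-\bL$ given the path up to $t$ has norm at most $2\Delta\varphi(t'-t)$. Integrating once, respectively twice, we obtain for every $\cF_{n-1}$-measurable vector $e$,
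\begin{equation}\label{mix}
\begin{aligned}
\|\E[D_ne\mid\cF_{n-1}]\|&\le2\Delta\tau\|e\|/T_n,\\
\E[\|D_ne\|^2\mid\cF_{n-1}]&\le16\Delta^2\tau\|e\|^2/T_n .
\end{aligned}
\end{equation}

Set $u^n=t_n(w^n-\bar x\one)$, $c_n=T_n/\alpha_n$, and $e^n=\Pi u^{n-1}-c_nh$. Then $u^0=0$, $e^n$ is $\cF_{n-1}$-measurable, and (\ref{ctrl}) becomes
\begin{align}
u^n&=(I-\alpha_n(\bL+D_n))u^{n-1}+T_n\tx\nonumber\\
&=u^{n-1}-T_nD_nh-\alpha_n(\bL+D_n)e^n.\label{rec}
\end{align}
Note that $n^{3/5}\le T_n\le\frac85n^{3/5}$ and $c_n=\frac85n^{7/10}+O(n^{-3/10})$. In particular, $|c_{n+1}-c_n|\le C$.

First, we bound the disagreement. Applying $\Pi$ to (\ref{rec}) and using $\Pi\bL=\bL$ gives
\begin{align*}
e^{n+1}={}&(I-\alpha_n\bL)e^n-\alpha_n\Pi D_ne^n\\
&-T_n\Pi D_nh-(c_{n+1}-c_n)h .
\end{align*}
For $e\perp\one$ and $0<\alpha\le\lambda/(4\Delta^2)$,
\begin{align*}
\|(I-\alpha\bL)e\|^2&\le(1-2\alpha\lambda+4\alpha^2\Delta^2)\|e\|^2\\
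&\le(1-\alpha\lambda/2)^2\|e\|^2 .
\end{align*}
Together with (\ref{mix}), this shows that there is $n_0\le C$ such that, for $n\ge n_0$,
\begin{equation*}
\|e^{n+1}\|_{\E}\le(1-\alpha_n\lambda/4)\|e^n\|_{\E}+Cn^{3/10}.
\end{equation*}
Also $\|e^n\|_{\E}\le C$ for $n\le n_0$. Since $\alpha_nn^{2/5}=n^{3/10}$, induction yields
\begin{equation}\label{e-bound}
\|e^n\|_{\E}\le Cn^{2/5},\qquad\|\Pi u^n\|_{\E}\le Cn^{7/10}.
\end{equation}

Next, we bound the average. Summing (\ref{rec}) and using $\one^T\bL=0$, we get
\begin{equation}\label{ave}
\ave(u^n)=-\int_0^{t_n}f_{\sigma(t)}dt-\sum_{j=1}^n\alpha_j\ave(D_je^j).
\end{equation}
Split the $j$th summand into its conditional mean given $\cF_{j-1}$ and a martingale difference. By (\ref{mix}) and (\ref{e-bound}), the sum has $\|\cdot\|_{\E}$-norm at most
\begin{equation*}
C\sum_{j\le n}\frac{\alpha_jj^{2/5}}{T_j}+C\Big(\sum_{j\le n}\frac{\alpha_j^2j^{4/5}}{T_j}\Big)^{1/2}\le Cn^{7/10}.
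\end{equation*}
By Dynkin's formula, $g_{\sigma(t)}-g_{\sigma(0)}+\int_0^tf_{\sigma(s)}ds$ is a martingale. Its jumps are those of $g_{\sigma(t)}$, so its second moment is $\kappa t$. By Lemma \ref{lem-kappa}, the integral in (\ref{ave}) therefore has norm at most $\sqrt{\kappa t_n}+C$, and $\kappa\le C$. Since $n^{7/10}=t_n^{7/16}$,
\begin{equation*}
\|w^n-\bar x\one\|_{\E}\le\sqrt{\kappa/t_n}+Ct_n^{-9/16}.
\end{equation*}
For $t\in[t_n,t_{n+1})$ we have $t/t_n=1+O(t^{-5/8})$, which proves the claim for $w(t)$.

Lastly, put $w(t)=x$ for $t<0$, so that $\|w(t)-\bar x\one\|_{\E}\le C$ for all real $t$. The transfer function from $w_i$ to $y_i$ is $p(0)/((s+1)p(s))$. This is the Laplace transform of a sum $S$ of independent exponential variables, so $y(t)$ is the average of $w(t-S)$ over $S$. Let $t\ge2$. If $S\le t/2$, then $(t-S)^{-1/2}\le t^{-1/2}+St^{-3/2}$, while $S>t/2$ has probability at most $C/t$. Minkowski's inequality now gives (\ref{upper}). For $1\le t<2$ it suffices to enlarge $C$.
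\end{IEEEproof}

\begin{rem}
Once $\alpha_n\Delta\le1$, the update of $w$ is a convex combination. Hence all linearized states are bounded on every switching path, and so are input-to-state stable internal dynamics as assumed in \cite{Ng16}.
\end{rem}

\begin{rem}\label{rem-bal}
If every mode is balanced, the iteration $w^n=(I-\alpha(\bL+D_n))w^{n-1}$ with a constant block length $T$ conserves the average. By the estimates above, for $\alpha\le\lambda/(4\Delta^2)$ it multiplies $\|w-\bar x\one\|_{\E}$ by at most $1-\alpha\lambda/2+4\alpha\Delta\sqrt{\tau/T}$ per block. For large $T$ this is exponential convergence, uniformly in $N$. The lower bounds below are thus caused by imbalance alone.
\end{rem}

\section{Lower Bounds for Average Consensus under Mean-Balanced Switching Topology}

Throughout Sections \ref{sec-lift} and \ref{sec-local}, we fix a \emph{base instance} that satisfies A1 and has rational weights. Symbols without decoration refer to this instance.

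\subsection{Lifted Networks}\label{sec-lift}

Call a generator $\cQ'$ \emph{$\eta$-close} if $|q'_{kl}-q_{kl}|\le\eta q_{kl}$ for all $k\ne l$, where $0<\eta<1$. Let $\pi'$ be its stationary distribution and $\bL'=\sum_k\pi'_k\cL_k$. The graph of $\bL'$ is strongly connected, so there is a unique positive vector $m'$ with
\begin{equation}\label{m}
m'^T\bL'=0,\qquad m'^T\one=1 .
\end{equation}
It depends smoothly on $\cQ'$ and equals $\one/N$ at $\cQ'=\cQ$. We always take $\eta$ so small that $m'_i\le2m'_j$ for all $i,j$.

Suppose that $\cQ'$ has rational entries. Then $m'$ is rational, and we may choose an integer $M$ such that all $n_i=Mm'_i$ are integers. Replace agent $i$ by a set $V_i$ of $n_i$ agents with initial value $x_i$, and label the $M$ new agents by $1,\ldots,M$ in any order.

A \emph{wiring} $\omega$ for mode $k$ consists of an injection $\omega_{ij}:V_i\to V_j\times\{1,2\}$ for each pair with $a^k_{ij}>0$. In the new mode $(k,\omega)$, agent $v\in V_i$ hears the first component of $\omega_{ij}(v)$ with weight $a^k_{ij}$. The index $k$ evolves with generator $\cQ'$. The wiring is redrawn uniformly whenever $k$ jumps, and also at the points of an independent Poisson process of rate $\gamma$.

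We call the resulting instance a \emph{lift}. The map that sends $V_i$ to $i$ is a fibration. Let $\mathcal{U}_\eta$ be the set of all lifts obtained from rational $\eta$-close generators.

\begin{lem}\label{lem-lift}
Every lift satisfies A1 and has initial average $m'^Tx$. As $\eta\to0$, its parameters, marked by hats, satisfy uniformly over $\mathcal{U}_\eta$
\begin{gather*}
\hat\Delta\le2\Delta,\quad\hat d=d+o(1),\quad\hat\gamma\ge\gamma-o(1),\\
\hat\tau\le\tau+2/\gamma+o(1),\quad\hat\kappa=\kappa+o(1),\\
\hat\lambda\ge\min\{\lambda,\min_i\bL_{ii}\}-o(1),
\end{gather*}
and its initial variance is $\|\tx\|^2+o(1)$.
\end{lem}

\begin{IEEEproof}
In stationarity, $k$ has law $\pi'$ and $\omega$ is uniform given $k$. Hence each agent of $V_i$ hears each agent of $V_j$ with mean weight $\bar a'_{ij}/n_j$, where $\bar a'_{ij}=\sum_k\pi'_ka^k_{ij}$. The mean graph is therefore strongly connected. An agent of $V_j$ has mean in-degree $\bL'_{jj}$ and mean out-degree $\sum_in_i\bar a'_{ij}/n_j$. These are equal by (\ref{m}), which proves A1. In-degrees in a mode are unchanged and out-degrees at most double. The claims on $\hat\Delta$, $\hat d$, the average and the variance follow.

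The vectors that are constant on every $V_i$, and those that sum to zero on every $V_i$, form complementary orthogonal subspaces. The mean Laplacian acts as $\bL'$ on the first, where the inner product has weights $m'_i\to1/N$. On the second it multiplies the entries in $V_i$ by $\bL'_{ii}$. This gives the bound on $\hat\lambda$.

Likewise, the lifted generator acts as $\cQ'$ on functions of $k$ alone. On functions with zero mean in $\omega$ for every $k$, it acts as multiplication by $q'_{kk}-\gamma$. This gives the bound on $\hat\gamma$. After the first Poisson point the wiring is uniform given $k$, so $\hat\varphi(t)$ exceeds the corresponding function for $\cQ'$ by at most $2e^{-\gamma t}$. The mixing time is continuous at the irreducible generator $\cQ$, which gives the bound on $\hat\tau$.

Finally, mode $(k,\omega)$ acts as $\cL_k$ on vectors that are constant on every $V_i$. Hence $\hat f_{(k,\omega)}=m'^T\cL_kh'$, where $\bL'h'=x-(m'^Tx)\one$ and $m'^Th'=0$. Thus $\hat f$ and $\hat g$ depend only on $k$, and $\hat\kappa$ is a continuous function of $\cQ'$ that equals $\kappa$ at $\cQ$.
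\end{IEEEproof}

The next lemma says that the agents of a large lift learn nothing about $\cQ'$ beyond their own type and the path of $k$. We call a protocol \emph{admissible} for the base instance if the protocol is anonymous or if no base mode contains a directed cycle. In the latter case every protocol is admissible.

\begin{lem}\label{lem-sim}
Fix an admissible protocol, a time $t$, a finite set $\Theta$ of rational $\eta$-close generators, and $\delta>0$. There are randomized functions $Y_1,\ldots,Y_N$ of the base switching path on $[0,t]$, with values in $[\min_ix_i,\max_ix_i]$, such that every $\cQ'\in\Theta$ has a lift on which
\begin{equation}\label{sim}
R(t)\ge\sum_im'_i\,\E_{\cQ'}(Y_i-m'^Tx)^2-\delta .
\end{equation}
Neither the functions $Y_i$ nor their auxiliary randomness depend on the choice of $\cQ'\in\Theta$.
\end{lem}

\begin{IEEEproof}
Project all outputs onto $[\min_ix_i,\max_ix_i]$, which cannot increase the error. For an anonymous protocol, let $Y_i$ be the output of agent $i$ on the base graphs. All agents of $V_i$ output $Y_i$, and (\ref{sim}) follows.

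Suppose now that the base modes are acyclic. Use the same $M$ for all $\cQ'\in\Theta$, and assign the labels by an independent uniform permutation. Condition on the base path and the Poisson points. They divide $[0,t]$ into $J$ intervals with independent wirings.

Fix $v\in V_i$ and explore its view backwards in time, querying one value of one injection at each step. Suppose that every query returns an agent not met before. Then the view is a tree, whose shape, times, weights and initial values are determined by $i$ and the conditioning. By acyclicity, a time-respecting path has fewer than $N$ edges in each interval. The depth and the branching of this tree are thus at most $JN$, and its size is at most some $K=K(J,N)$.

Given the earlier answers, a query into $V_j\times\{1,2\}$ is uniform over at least $2n_j-K$ elements. At most $2K$ of them belong to agents already met. For large $M$, the conditional probability of any repetition is therefore at most $2K^2/(2\min_jn_j-K)$. Since $J$ is almost surely finite and its law does not depend on $M$, the unconditional probability tends to $0$ as $M\to\infty$, for each $\cQ'\in\Theta$.

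Define $Y_i$ as follows. Given the base path, draw the Poisson points and build the tree above. Give its vertices independent seeds and uniformly random distinct labels from $\{1,\ldots,M\}$, and apply the protocol with network size $M$. This does not use $\cQ'$. In the lift, labels and seeds are independent of the wirings, so $y_v(t)$ can be coupled to equal $Y_i$ whenever there is no repetition. The squared errors are bounded, so for large $M$ inequality (\ref{sim}) holds on average over the labelings. Hence it holds for some labeling.
\end{IEEEproof}

\subsection{Local Minimax Error}\label{sec-local}

We use the van Trees inequality in the following form \cite{GL95}. Let an observation have a smooth positive likelihood in $\theta\in[-\theta_0,\theta_0]$, with a centered score and continuous Fisher information $I(\theta)$. Let $\psi$ be continuously differentiable, and let $\varrho$ be the probability density on this interval proportional to $(\theta_0^2-\theta^2)^2$. Then every estimator $Y$, possibly randomized, satisfies
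\begin{equation}\label{vt}
\int\E_\theta(Y-\psi(\theta))^2\varrho\,d\theta\ge\frac{\big(\int\dot\psi\varrho\,d\theta\big)^2}{\int I\varrho\,d\theta+10/\theta_0^2}.
\end{equation}
In this subsection a dot denotes the derivative in $\theta$.

\begin{thm}\label{thm-local}
Let the base instance satisfy A1 and have rational weights. For every sufficiently small $\eta>0$,
\begin{equation}\label{local}
\liminf_{t\to\infty}\;t\,\inf\,\sup_{\mathcal{U}_\eta}R(t)\ge\kappa .
\end{equation}
The infimum is over anonymous protocols, or over all protocols if the base modes are acyclic. The constant is exact, since the controller (\ref{ctrl}) satisfies
\begin{equation*}
\lim_{\eta\to0}\,\limsup_{t\to\infty}\;t\sup_{\mathcal{U}_\eta}R(t)=\kappa .
\end{equation*}
\end{thm}

\begin{IEEEproof}
The last claim follows from (\ref{local}), Theorem \ref{thm-upper} and Lemma \ref{lem-lift}. To prove (\ref{local}), assume $\kappa>0$ and consider the generators $\cQ(\theta)$ given by
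\begin{equation}\label{tilt}
q_{kl}(\theta)=q_{kl}\,e^{\theta(g_l-g_k)},\quad k\ne l,\quad|\theta|\le\theta_0,
\end{equation}
where $\theta_0$ is so small that all of them are $\eta/2$-close. Let $\pi(\theta)$ and $m(\theta)$ be the associated vectors, and put $\psi(\theta)=m(\theta)^Tx$.

First, we compute how fast the average moves. Differentiate $m(\theta)^T\sum_k\pi_k(\theta)\cL_k=0$ at $\theta=0$ and multiply by $h$. This gives $\dot m^T\tx+\dot\pi^Tf=0$. Differentiating $\pi(\theta)^T\cQ(\theta)=0$ and multiplying by $g$ gives
\begin{equation*}
\dot\pi^Tf=\pi^T\dot{\cQ}g=\sum_{k\ne l}\pi_kq_{kl}(g_l-g_k)^2=\kappa .
\end{equation*}
Since $\dot m^T\one=0$, we conclude that
\begin{equation}\label{psi}
\dot\psi(0)=-\kappa .
\end{equation}

Second, we compute the information in the switching path on $[0,t]$. Up to a term independent of $\theta$, its log-likelihood is
\begin{equation*}
\log\pi_{\sigma(0)}(\theta)+\theta(g_{\sigma(t)}-g_{\sigma(0)})+\int_0^tq_{\sigma(s)\sigma(s)}(\theta)\,ds .
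\end{equation*}
We have $\dot q_{kk}(\theta)=-(\cQ(\theta)g)_k$. Hence the score is the sum of the score of $\sigma(0)$ and the Dynkin martingale of $g$ under $\cQ(\theta)$. These are centered and orthogonal, so $I(\theta)=I_0(\theta)+tI_1(\theta)$, where $I_0$ is continuous and independent of $t$, and
\begin{equation*}
I_1(\theta)=\sum_{k\ne l}\pi_k(\theta)q_{kl}(\theta)(g_l-g_k)^2,\qquad I_1(0)=\kappa .
\end{equation*}

Third, we pass to finite networks. Fix $t$, an admissible protocol and $\delta>0$. Among $\eta$-close generators, the path densities depend continuously on the rates, so $\PP_{\cQ'}$ is continuous in total variation. By compactness, there is a finite set $\Theta$ of rational $\eta$-close generators with the following property. For every $\theta$, some $\cQ'\in\Theta$ has $\PP_{\cQ'}$ within $\delta$ of $\PP_{\cQ(\theta)}$ and $m'$ within $\delta$ of $m(\theta)$. The $Y_i$ of Lemma \ref{lem-sim} are bounded, so for every $\theta$,
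\begin{equation*}
\sup_{\mathcal{U}_\eta}R(t)\ge\sum_im_i(\theta)\,\E_\theta(Y_i-\psi(\theta))^2-C\delta ,
\end{equation*}
where $C$ depends only on the base instance. Let $m_*=\min_{i,\theta}m_i(\theta)$. Integrate against $\varrho$, apply (\ref{vt}) to each $Y_i$, and let $\delta\to0$. We obtain
\begin{equation*}
\sup_{\mathcal{U}_\eta}R(t)\ge\frac{Nm_*\big(\int\dot\psi\varrho\,d\theta\big)^2}{\int(I_0+tI_1)\varrho\,d\theta+10/\theta_0^2}.
\end{equation*}
The right side does not depend on the protocol. Multiply by $t$, let $t\to\infty$, and then let $\theta_0\to0$. Since $Nm_*\to1$, the limit is $\dot\psi(0)^2/I_1(0)=\kappa$.
\end{IEEEproof}

\subsection{Minimax Error among All Protocols}

Fix $0<\lambda_*<d_*$, $\gamma_*>0$, $\Delta_*\ge4d_*$ and $\tau_*\ge5/\gamma_*$. Let $\mathcal{C}$ be the class of instances, with any numbers of agents and modes, that satisfy A1 and
\begin{gather*}
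\|\tx\|\le1,\quad d\le d_*,\quad\lambda\ge\lambda_*,\quad\gamma\ge\gamma_*,\\
\Delta\le\Delta_*,\quad\tau\le\tau_* .
\end{gather*}
Neither rationality nor acyclicity is assumed. We can now state the main result.

\begin{thm}\label{thm-minimax}
With the infimum taken over all protocols,
\begin{equation}
\lim_{t\to\infty}\;t\,\inf\,\sup_{\mathcal{C}}R(t)=\frac{4d_*}{\gamma_*\lambda_*}.
\end{equation}
The limit is attained by the rank-$1$ controller (\ref{ctrl}), which does not depend on $\mathcal{C}$.
\end{thm}

\begin{IEEEproof}
Theorem \ref{thm-upper} and (\ref{kappa-bound}) give the upper bound.

For the lower bound, choose a rational $a\in(\lambda_*,d_*)$, and numbers $\rho\in(\lambda_*/a,1)$, $\gamma>\gamma_*$ and $0<c<\sqrt2$. Take four agents with $x=c(-1,0,0,1)^T$. In $\cG_1$, agent $1$ hears agents $2$ and $3$, and these two hear agent $4$, all with weight $a$. The graph $\cG_2$ is the reverse of $\cG_1$, and $\cG_3$ has no edges. All three are acyclic. Let $\pi=(\rho/2,\rho/2,1-\rho)^T$ and $q_{kl}=\gamma\pi_l$ for $k\ne l$.

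This chain has spectral gap $\gamma$ and $\tau\le2/\gamma$. Moreover, $d=a$ and $\Delta=2a$. The mean graph is an undirected $4$-cycle with weights $a\rho/2$, so $\lambda=\bL_{ii}=a\rho>\lambda_*$. Also $\|\tx\|^2=c^2/2<1$. By Lemma \ref{lem-lift}, $\mathcal{U}_\eta\subset\mathcal{C}$ for small $\eta$.

Solving (\ref{hfg}) gives $h=x/(a\rho)$, $f=(-c/\rho,c/\rho,0)^T$ and $g=f/\gamma$. Hence $\kappa=2c^2/(\gamma\rho)$, and by Theorem \ref{thm-local} the lower limit in question is at least this number. Let $a\to d_*$, $\rho\to\lambda_*/d_*$, $\gamma\to\gamma_*$ and $c^2\to2$.
\end{IEEEproof}

\begin{rem}
In the networks of this proof, an agent hears at most two others and is heard by at most four at any time. In the nonempty modes a fixed fraction of all agents is heard. So the bound does not come from a shortage of transmissions. The size of the hard network must grow with $t$, because labeled agents on a fixed network eventually learn all values by flooding.
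\end{rem}

\begin{rem}
For anonymous protocols, $O(1+\sqrt{\gamma t})$ agents already force the order $1/t$. Let $M\ge3$ be odd with $M^2\ge2+\gamma t$, and let $\beta=(M+1)/(2M)$. Compare the two-agent network with rates $\gamma/2$ to its $M$-agent lift with $q'_{12}=\gamma(1-\beta)$ and $q'_{21}=\gamma\beta$. The averages are $1/2$ and $\beta$. The relative entropy of $\PP_{\cQ}$ with respect to $\PP_{\cQ'}$ is $\frac{2+\gamma t}{4}\log\frac{M^2}{M^2-1}\le\frac9{32}$, so their total variation distance is at most $3/8$ by Pinsker's inequality. Thus the two probabilities that agent $2$, or a copy of it, errs by at least $1/(4M)$ add up to at least $5/8$. Such agents form at least half of each network, so the two errors add up to at least $5/(256M^2)$.
\end{rem}

\section{Convergence Speed of Anonymous Protocols on a Fixed Network}

The preceding bounds involve a supremum over networks. In this section the instance is fixed. We call a protocol \emph{consistent} if $R(t)\to0$ on every instance satisfying A1. The controller (\ref{ctrl}) is consistent. The next proof combines lifts with Bahadur's change-of-measure argument \cite{Ba60}.

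\begin{thm}\label{thm-noexp}
Let an anonymous protocol be consistent. On every instance that satisfies A1, has rational weights and has $\kappa>0$,
\begin{equation}
\lim_{t\to\infty}\frac1t\log R(t)=0 .
\end{equation}
\end{thm}

\begin{IEEEproof}
The upper limit is at most $0$ because $R(t)\to0$. By (\ref{psi}) and continuity, for every small $\eta$ there is a rational $\eta$-close $\cQ'$ with $\delta:=|m'^Tx-\bar x|/2>0$. Regard $y_1(t)$ as a function of the base switching path, and let $E_t$ be the event $|y_1(t)-\bar x|\ge\delta$. The protocol converges on a lift built from $\cQ'$, where the agents of $V_1$ output $y_1(t)$. Hence $\PP_{\cQ'}(E_t)\to1$.

The relative entropy of $\PP_{\cQ'}$ with respect to $\PP_{\cQ}$ on $[0,t]$ is $H_0+tH$, where $H_0=\sum_k\pi'_k\log(\pi'_k/\pi_k)$ and
\begin{equation*}
H=\sum_{k,l:\,q_{kl}>0}\pi'_k\Big(q'_{kl}\log\frac{q'_{kl}}{q_{kl}}-q'_{kl}+q_{kl}\Big).
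\end{equation*}
The data processing inequality gives
\begin{equation*}
H_0+tH\ge\PP_{\cQ'}(E_t)\log\frac1{\PP_{\cQ}(E_t)}-\log2 .
\end{equation*}
Since $R(t)\ge\delta^2\PP_{\cQ}(E_t)/N$, we get $\liminf t^{-1}\log R(t)\ge-H$. Finally, $H\to0$ as $\eta\to0$.
\end{IEEEproof}

\begin{coro}
No anonymous finite-order linear time-invariant controller, of any rank, is consistent.
\end{coro}

\begin{IEEEproof}
On the two-agent network, which has $\kappa>0$, the closed loop is a finite-dimensional Markov jump linear system. Its mode-wise first and second moments solve linear equations with constant coefficients. So $R(t)$ is a finite sum of polynomials times exponentials. If such a function tends to $0$, it does so exponentially, which contradicts Theorem \ref{thm-noexp}.
\end{IEEEproof}

Theorem \ref{thm-noexp} cannot be improved, because the frequency of each initial value is rational and can eventually be identified by rounding. This idea goes back to Cover \cite{Co73}, and we combine it with the standard median trick.

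\begin{prop}\label{prop-subexp}
For every positive function $\epsilon(t)\to0$, there is an anonymous protocol, with unbounded messages and memory, such that on every instance satisfying A1 we have $R(t)\le e^{-t\epsilon(t)}$ for all sufficiently large $t$.
\end{prop}

\begin{IEEEproof}
At every integer time, and for every real $c$, start a fresh copy of the recursion for $w$ in (\ref{ctrl}), with initial value $1$ if $x_i=c$ and $0$ otherwise. Only finitely many copies are nonzero at any time, and only those are stored and sent.

At time $t$, put $b=\lceil\min\{\epsilon(t)^{-1/2},t^{1/2}\}\rceil$ and $K=\lfloor t/b\rfloor$. For each $c$, an agent reads the copies started at $0,b,\ldots,(K-1)b$, each at age $b$. It takes their median and rounds it to the nearest fraction $r_c\in[0,1]$ with denominator at most $b^{1/10}$. It outputs $\sum_cc\,r_c$, or $x_i$ if $K=0$.

Let constants now depend on the instance. Conditioning on the starting mode increases a mean-square error by a factor of at most $1/\min_k\pi_k$. By Theorem \ref{thm-upper} and Chebyshev's inequality, each reading therefore misses the frequency of $c$ by more than $b^{-1/4}$ with probability at most $Cb^{-1/2}$, given the earlier readings. For large $t$, the median does so with probability at most $2^K(Cb^{-1/2})^{K/2}\le e^{-K}$.

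The fractions used are at least $b^{-1/5}$ apart, and they include the true frequency once $b^{1/10}\ge N$. So for large $t$ all outputs are exact, except with probability at most $N^2e^{-K}$. The outputs are bounded, hence $R(t)\le Ce^{-t/b}$. The claim follows because $t/b\to\infty$ and $b\epsilon(t)\to0$.
\end{IEEEproof}

In particular, the supremum in Theorem \ref{thm-local} cannot be dropped.

\section{Numerical Example}

We evaluate the results in closed form for five agents with $x=(1,2,3,4,5)^T$. Agent $i$ hears agent $i+1$ (modulo $5$) with unit weight, in mode $1$ if $i\le2$ and in mode $2$ if $i\ge3$. As in the example of \cite{Ng16}, let $q_{12}=q_{21}=1$. Both modes are unbalanced and acyclic, and their union is a directed cycle.

Equation (\ref{hfg}) gives $h_i-h_{i+1}=2\tx_i$, $f=(-6/5,6/5)^T$ and $g=f/2$. Thus $\kappa=1.44$, and the controller (\ref{ctrl}) reaches the average $3$ with mean-square error at most $(1.44+o(1))/t$.

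Now let mode $1$ be active $51\%$ of the time. Replacing the five agents by $49$, $49$, $51$, $51$ and $51$ copies restores the balance of the mean graph and moves the average to $759/251\approx3.024$. Anonymous agents can distinguish this network from the original one only through the statistics of the switching signal. By Theorem \ref{thm-local}, no protocol, even with labels, improves the constant $1.44$ uniformly over the nearby lifts.

\section{Conclusions and Discussions}

This article has determined the cost of relaxing the balance of every switched graph to the balance of the mean graph. First, over the class $\mathcal{C}$, exponential average consensus is replaced by the minimax error $(4+o(1))d_*/(\gamma_*\lambda_*t)$. Second, a linear controller with one scalar per link attains this error, so higher rank, nonlinearity, labels and randomization do not improve even the constant. Third, consistent anonymous protocols cannot converge exponentially on a fixed instance with rational weights and $\kappa>0$. These limits concern agreement on the average, and do not apply to agreement on an unspecified value.

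Two questions remain open. One is the minimax error before the asymptotic regime sets in, since we have not optimized the remainder in Theorem \ref{thm-upper}. The other is the exact trade-off between time and accuracy when the number of agents is bounded and labeled agents have limited bandwidth.

\end{document}
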